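# The Speed of Non-Coherent Over-the-Air Optimization: Phase Transitions in the Path-Loss Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-coherent over-the-air (NCOTA) methods use average channel gains as mixing weights, so every node is coupled to every other node, however distant. This paper determines how much these weak long links can speed up decentralized optimization. We consider nodes spread regularly over a $D$-dimensional cube of side $r$, with path-loss exponent $\alpha\ge D$, a peak power constraint, and Rayleigh fading that is independent across links and channel uses. The objectives are smooth and strongly convex, with fixed dimension, condition number and target accuracy. At constant nearest-neighbor signal-to-noise ratio (SNR), the least number of channel uses needed without channel state information (CSI) is $r^{\min\{1,(2\alpha-3D)^+\}+o(1)}$. In the plane, the latency is therefore sub-polynomial for $\alpha\le3$, of order $r^{2\alpha-6+o(1)}$ for $3<\alpha<3.5$, and essentially that of multi-hop relaying for $\alpha\ge3.5$. The upper bound is attained by anonymous half-duplex nodes that measure only energy and know neither their positions nor their gains. The lower bound holds for every interactive algorithm. With full CSI, $2\alpha-3D$ is replaced by $\alpha-2D$. Both laws are extended to every nearest-neighbor SNR $P\ge1$.

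## I. Introduction

In decentralized learning and estimation, $N$ wireless devices cooperate to find

$$\mathbf w^*=\arg\min_{\mathbf w\in\mathbb R^d}F(\mathbf w),\qquad F(\mathbf w)=\frac1N\sum_{i=1}^Nf_i(\mathbf w),\tag{P}$$

where only node $i$ knows $f_i$. Michelusi's NCOTA decentralized gradient descent (NCOTA-DGD) [1] solves (P) without CSI, scheduling or topology information. Nodes transmit together, and the expected energy at each receiver is a sum of the transmitted energies weighted by the average channel gains.

The experiments in [1] point to a second benefit. When the data depend on location, information has to cross the deployment. A mesh-based method then slows down considerably, whereas NCOTA-DGD, which also uses the long links, is much less affected. This raises the question studied here: **how fast can energy superposition carry information across a network?**

An algorithm confined to links of bounded length needs $\Omega(r)$ steps to cross a region of side $r$. The following calculation suggests that one can do better. Take two groups of $R^D$ nodes, of diameter about $R$ and at distance about $R$ from each other, and let $P$ be the nearest-neighbor SNR. When one group transmits, the energy at each node of the other rises by about $PR^{D-\alpha}$ times the noise power. This may be undetectable at any one node. Averaging over the $R^D$ receivers and over $\tau$ channel uses reduces the fluctuation to $(R^D\tau)^{-1/2}$. A bit can thus be detected after

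$$\tau\approx R^{2\alpha-3D}/P^2\tag{1}$$

channel uses. Two obstacles separate this calculation from a theorem.

1. *Pooling the measurements.* The receivers must average their energies, which is itself a consensus problem over the same channel. They also do not know which group they belong to.
2. *Excluding faster schemes.* Cut-set bounds do not limit speed, since adjacent nodes communicate across every cut at a constant rate. An algorithm may also mix all distances, use feedback, and forward weak analog evidence without decoding it.

### A. Novelty and Contributions

We remove both obstacles and find the optimal latency up to a factor $r^{o(1)}$ (Theorem 5). The setting is that of Assumptions 1–3: regular deployments, $\alpha\ge D$, peak power, independent Rayleigh fading, and fixed problem parameters. For planar networks at constant SNR, the result is as follows, with factors $r^{o(1)}$ omitted.

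| Path loss | No CSI | Full CSI |
|---|---|---|
| $2\le\alpha\le3$ | $1$ | $1$ |
| $3<\alpha<3.5$ | $r^{2\alpha-6}$ | $1$ |
| $3.5\le\alpha\le4$ | $r$ | $1$ |
| $4<\alpha<5$ | $r$ | $r^{\alpha-4}$ |
| $\alpha\ge5$ | $r$ | $r$ |

The two halves of the proof are separate contributions.

1. *An algorithm, Team-NCOTA* (Theorem 3). Nodes form teams at increasing scales, and each team pools its energy measurements using the teams of smaller scales. The network then computes exact integer sums and runs linearly convergent gradient descent. The cost of forming the teams is included.
2. *A converse for all algorithms* (Theorem 4). We show that the long links, even when driven adaptively, are close to a channel in which most space-time blocks output pure noise, independently of one another. A percolation argument then bounds the speed of information.

Latency counts channel uses; propagation delay and local computation are not charged. The results are scaling laws, and their logarithmic factors are large.

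### B. Related work

NCOTA-DGD has mean-square error $O(1/\sqrt k)$ after $k$ iterations, with constants that depend on the spectrum of the path-loss Laplacian [1]. Related NCOTA schemes treat external interference [2], average consensus [3], and power control that improves this spectrum [4]. These works analyze particular recursions. The optimal rates in [5] assume noiseless exchanges over a given graph.

The closest work on wireless latency is that of Nokleby, Bajwa, Calderbank and Aazhang [6]. Their hierarchical averaging lets geographic clusters transmit jointly, and a node receives a message when the total power exceeds a threshold. With random phases, it reaches sub-polynomial time in the plane using a power of order $r^{\alpha-2}$ in our units. Cooperative broadcast is analyzed under similar threshold rules in [7], [8]; in particular, [8] obtains logarithmic broadcast time at $\alpha=2$. Information velocity for packet relaying is studied in [9]. Here no reception rule is imposed, and the power needed for sub-polynomial time is $r^{\alpha-3}$ up to a factor $r^{o(1)}$. To our knowledge, neither the exponent $2\alpha-3D$ nor a matching latency converse for arbitrary algorithms was known.

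Several ideas are borrowed.

- Recursive pooling of observations is the principle of hierarchical cooperation [10], which concerns throughput with CSI.
- The square-root gain from pooling energies is familiar from non-coherent antenna arrays [11].
- Similar three-regime laws hold for quantum systems with power-law interactions [12], [13], and long-range first-passage percolation has related transitions [14]. They guided this work, but none of their theorems is used.
- Bounding information flow by percolation goes back to [15], [16], where each noisy component has its own contraction coefficient. Our converse instead erases whole blocks that lie inside feedback loops. Its renormalization step follows a standard pattern; see, e.g., [17].
- The algorithm uses ruling sets [18], superimposed codes [19] as in beeping networks [20], and quantized gradient increments [21].

### C. Notation and Organization of the paper

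For points of $\mathbb R^D$, $|u-v|$ is the maximum-norm distance and $\mathcal B(u,R)$ is the closed ball. For models, $\|\cdot\|$ is the Euclidean norm. Logarithms are natural unless marked, and $x^+=\max\{x,0\}$. Constants $c,C,C_0,\dots$ depend only on $D$ and $\alpha$.

Sec. II gives the model and the algorithm, and Sec. III adapts the algorithm to known fading. Sec. IV states the latency results, and Sec. V concludes. The main proofs are in Appendices A and B. Appendix C lists the standard facts (F1)–(F5) that they use.

## II. System Model and Team-NCOTA

### A. Network, channel and local functions

Fix $D\ge1$ and $\alpha\ge D$. Let $r\ge16$, $\Gamma\ge2$ and $P\ge1$.

**Assumption 1 (deployment).** Node $i$ is at $u_i\in[0,r]^D$. For all $u\in[0,r]^D$ and $1\le R\le r$, the ball $\mathcal B(u,R)$ contains between $R^D/\Gamma$ and $\Gamma R^D$ nodes.

Thus $r^D/\Gamma\le N\le\Gamma r^D$, and the upper bound on balls extends to all $u\in\mathbb R^D$ and $R\ge1$. A lattice has constant $\Gamma$. A uniform random deployment has $\Gamma=O(\log N)$ with high probability, once the unit of length is chosen so that a unit cube holds $C\log N$ nodes on average.

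**Assumption 2 (channel).** Time is divided into synchronized slots of one channel use each. In slot $t$,

$$y_{it}=\sum_{j\ne i}h_{ijt}x_{jt}+n_{it},\qquad |x_{jt}|\le1 .$$

All $n_{it}\sim\mathcal{CN}(0,1)$ and $h_{ijt}\sim\mathcal{CN}(0,\Lambda_{ij})$ are independent, and

$$P/\Gamma\le\Lambda_{ij}\,(1+|u_i-u_j|)^{\alpha}\le\Gamma P .$$

This allows arbitrary shadowing within a factor $\Gamma$. The gains need not be reciprocal.

**Assumption 3 (functions).** Each $f_i$ is $\mu$-strongly convex and $L$-smooth, and $\|\nabla f_i(\mathbf 0)\|\le\mu$. Node $i$ can evaluate $\nabla f_i$ exactly.

The bound on $\nabla f_i(\mathbf 0)$ fixes the scale and gives $\|\mathbf w^*\|\le1$. We write $\kappa=L/\mu$. The goal is for all nodes to be within $\epsilon$ of $\mathbf w^*$ with probability at least $1-\delta$, where $\epsilon,\delta\in(0,1/4]$.

**Definition 1 (algorithms).**

- In a *non-coherent* algorithm, each node's symbols and output are arbitrary functions of its own $f_i$, its past receptions, and shared randomness. Nodes may be full-duplex and may know all positions and all $\Lambda_{ij}$.
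- In a *coherent* algorithm, all nodes also know every $h_{ijt}$ in advance.
- A *blind* algorithm is a non-coherent one in which all nodes run the same program, are half-duplex, use only private randomness, and observe only $|y_{it}|^2$. They know only the numbers $D,\alpha,r,P,\Gamma,d,\mu,L,\epsilon,\delta$.

Team-NCOTA is blind. It uses the parameters

$$S=1+d\lceil2\kappa\log(1/\epsilon)\rceil,\quad \lambda=\Gamma\log(r\Gamma S/\delta),\quad b=\lceil C_0\log(r\Gamma S/\delta)\rceil,$$

$$\Gamma_1=2^\alpha\Gamma,\quad G=4\Gamma_1^2b,\quad U=2bG^2,\quad B=3GU,\quad W=C\Gamma\Gamma_1^2B^\alpha\log r .$$

We write $\mathrm{poly}$ for any quantity bounded by $\lambda^C$; this includes $b,G,U,B,W$. A *word* is a string of $O(b)$ bits. Each node draws a random $b$-bit identifier. In this section we suppose that the identifiers are distinct and that all earlier steps have succeeded. Failures are counted in Appendix A.

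### B. Leaders and communication primitives

The algorithm builds sets of *leaders* $\mathcal L_0\supseteq\mathcal L_1\supseteq\dots\supseteq\mathcal L_J$, where $\mathcal L_0$ contains all nodes and $2^J\le r$. For $j\ge1$ they have two properties.

- **(I1)** The leaders in $\mathcal L_j$ are pairwise more than $2^j$ apart.
- **(I2)** Each leader in $\mathcal L_{j-1}$ knows the identifier of a *parent* in $\mathcal L_j$ within distance $U2^{j-1}$. A leader in $\mathcal L_j$ is its own parent.

It follows that every node is within $U2^j$ of its ancestor in $\mathcal L_j$. Also, for $j\ge0$ and $R\ge2^j$,

$$\text{a ball of radius }R\text{ contains at most }3^D\Gamma(R/2^j)^D\text{ leaders of }\mathcal L_j.\tag{2}$$

For a range $R\in[2^j,B2^j]$, the leaders in $\mathcal L_j$ use two primitives.

- $\mathsf{Beep}_j(R)$. Some leaders are *callers*. Each leader outputs 1 if there is a caller within distance $R$, and 0 if there is none within $GR$. In the remaining case either output is allowed.
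- $\mathsf{Talk}_j(R)$. Each leader may submit a word. Each leader obtains a list that contains all words submitted within distance $R$, and only words submitted within $GR$.

**Talk from Beep.** By (2), at most $\Delta=\lceil3^D\Gamma(GB)^D\rceil$ leaders lie within $GR$ of a given one. By (F1), words can be encoded as subsets of $\{1,\dots,O(\Delta^2b)\}$ so that no codeword is covered by $\Delta$ others. Run one Beep per index, with each leader calling at the indices in its codeword. Each leader lists the codewords contained in its set of 1's.

That set contains every codeword submitted within $R$, and it lies in the union of those submitted within $GR$. The list is therefore as required, and Talk costs $\mathrm{poly}$ Beeps. Words carry the identifiers of their sender and addressee when needed.

**Moving along the tree.** By (I2), one call of $\mathsf{Talk}_j(U2^j)$ for each $j<l$ lets every leader in $\mathcal L_l$ learn the sum of integers held by its descendants. The same calls in reverse order let it send them a word. We call these operations $\mathsf{Up}_l$ and $\mathsf{Down}_l$.

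**Electing the next level.** All leaders in $\mathcal L_j$ start as candidates. For $s=1,\dots,b$, the candidates whose $s$th identifier bit is 1 call in $\mathsf{Beep}_j(2^{j+1})$. Candidates whose bit is 0 withdraw if they output 1. The survivors form $\mathcal L_{j+1}$.

Two survivors differ in some bit, so they cannot be within $2^{j+1}$ of each other. This gives (I1). A withdrawing candidate is within $G2^{j+1}$ of one that survives that step, so every leader in $\mathcal L_j$ is within $2bG2^j$ of a survivor. The survivors submit their identifiers to $\mathsf{Talk}_j(2bG2^j)$, and every other leader takes the smallest identifier received as its parent. This parent is within $2bG^22^j=U2^j$, which gives (I2).

### C. Teams and joint energy detection

It remains to implement Beep. Each $c\in\mathcal L_j$ is given a *team* $V_c$. Level $j$ is of one of two kinds, chosen in Appendix A.

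- At a *solo* level, $V_c=\{c\}$, and we set $l=0$. Level 0 is solo.
- Any other level has a *support level* $l\ge0$ with $2^{j-l}\ge4B$. The leaders in $\mathcal L_j$ submit their identifiers to $\mathsf{Talk}_l(2U2^l)$. A leader in $\mathcal L_l$ that receives the identifier of $c$ joins $V_c$ together with its descendants.

In the second case, all members are within $(2G+1)U2^l\le B2^l\le2^j/4$ of $c$. By (I1), the teams are disjoint. Every node within $2^l$ of $c$ belongs to $V_c$, because its ancestor in $\mathcal L_l$ is within $2U2^l$ of $c$. In both cases, therefore,

$$|V_c|\ge m:=2^{lD}/\Gamma .$$

Using $\mathsf{Talk}_l(B2^l)$, $\mathsf{Up}_l$ and $\mathsf{Down}_l$, all leaders can simultaneously send a word to their teams or obtain a sum over them. In particular, the members learn $|V_c|$.

Put $\theta=PmR^{-\alpha}/\Gamma_1$. Then $\mathsf{Beep}_j(R)$ consists of $\lceil24Wb\rceil$ trials of the following steps.

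1. Each caller becomes *active* with probability $1/(24W)$. Every leader tells its team its status.
2. For $\tau$ slots, each member of an active team $V_c$ transmits $\sqrt{m/|V_c|}$. The teams of non-callers listen.
3. Each listener averages $|y_{it}|^2-1$ over these slots and rounds the result to a multiple of $\theta/8$.
4. The leader obtains the average of these values over its team, and *fires* if it exceeds $\theta/2$.

A leader outputs 1 if it is a caller or if it fires in some trial. Random activation limits the interference from distant callers, even when $\alpha=D$.

**Lemma 1.** Let $\tau=\lceil Cb(W^2+\theta^{-2})/m\rceil$. If the lower levels work correctly, this procedure implements $\mathsf{Beep}_j(R)$, except with probability at most $C2^{-b}N$ times its number of slots. Moreover,

$$\tau\le\mathrm{poly}\cdot\big(1+2^{2\alpha j-3Dl}/P^2\big).$$

*Proof.* See Appendix A.I. ∎

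### D. Exact sums

Let $H=\lceil r/2^J\rceil$. Any two leaders in $\mathcal L_J$ are joined by at most $H$ hops of length at most $3U2^J$. To see this, divide the segment between them into $H$ equal parts. Each division point is within 1 of a node, and that node is within $U2^J$ of its ancestor.

For $H$ rounds, each leader submits to $\mathsf{Talk}_J(3U2^J)$ the largest identifier it has seen. All leaders then know the largest identifier, whose owner is the root. Every other leader records the round in which it first received that identifier, and one leader who sent it. The sender is within $B2^J$ and had the identifier in an earlier round, so these records define a tree.

To sum one integer word per node, run $\mathsf{Up}_J$. Pass partial sums to the root with $H$ calls of $\mathsf{Talk}_J(B2^J)$, in reverse order of the recorded rounds. Return the total with $H$ more calls and $\mathsf{Down}_J$.

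### E. Local optimization state update

The first sum computes $N$. Let $\omega=1-1/(2\kappa)$, $\mathbf w_0=\mathbf 0$ and $\mathbf g_{i,-1}=\mathbf 0$. At iteration $k$, put $\upsilon_k=\mu\omega^k/\sqrt d$. Node $i$ rounds each coordinate of $(\nabla f_i(\mathbf w_k)-\mathbf g_{i,k-1})/\upsilon_k$ to the nearest integer, obtaining $\mathbf z_{ik}$, and sets $\mathbf g_{ik}=\mathbf g_{i,k-1}+\upsilon_k\mathbf z_{ik}$.

After $d$ exact sums, every node knows $\sum_i\mathbf z_{ik}$, and hence $\sum_i\mathbf g_{ik}$. It then sets

$$\mathbf w_{k+1}=\mathbf w_k-\frac1{LN}\sum_i\mathbf g_{ik}.$$

We have $\|\mathbf g_{ik}-\nabla f_i(\mathbf w_k)\|\le\mu\omega^k/2$, and an exact gradient step contracts by $1-1/\kappa$. Induction therefore gives $\|\mathbf w_k-\mathbf w^*\|\le\omega^k$.

For $k\ge1$, it follows that

$$\|\nabla f_i(\mathbf w_k)-\mathbf g_{i,k-1}\|\le(2L+\mu/2)\,\omega^{k-1}\le5L\omega^k .$$

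The same final bound holds for $k=0$ by Assumption 3. The integers are thus at most $5\kappa\sqrt d+1$ in absolute value and fit in a word. In total, $S$ sums give accuracy $\epsilon$.

## III. Generalization to Known Fading

With CSI, a team can use a matched filter instead of measuring energy. Only Beep changes.

**Lemma 2.** Coherent algorithms can implement $\mathsf{Beep}_j(R)$ with the failure bound of Lemma 1, using $\mathrm{poly}$ team operations and one transmission of

$$\tau\le\mathrm{poly}\cdot\big(1+2^{\alpha j-2Dl}/P\big)$$

slots.

*Proof.* See Appendix A.II. ∎

## IV. Latency Analysis

### A. Definitions

The two cases differ only through a pair of parameters:

$$(\beta,\Pi)=\begin{cases}(2\alpha-3D,\ P^2)&\text{non-coherent,}\\(\alpha-2D,\ P)&\text{coherent.}\end{cases}$$

Define

$$\Phi=\max\{1,\ r^\beta/\Pi\}^{1/\max\{1,\beta\}}.\tag{3}$$

For $\beta\le0$, $\Phi=1$. For $0<\beta\le1$, it is the time needed for one jump across the network, as in (1). For $\beta>1$, it is the number of jumps of length $\Pi^{1/\beta}$, the distance a team can cover in about one slot.

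**Definition 2 (optimal latency).** For a given network and class of algorithms, $T^*$ is the least number of slots in which some algorithm of the class meets the $(\epsilon,\delta)$ goal for all functions satisfying Assumption 3.

### B. Main latency results

**Theorem 3 (achievability).** Under Assumptions 1–3, with probability at least $1-\delta$, Team-NCOTA gives all nodes a common $\mathbf w$ with $\|\mathbf w-\mathbf w^*\|\le\epsilon$. Including set-up, it uses at most

$$S\,\Phi\,\lambda^C\exp\big(C\sqrt{\log r\,\log\lambda}\big)\tag{4}$$

slots. If $P=1$ and $\beta>0$, then $S\Phi\lambda^C$ slots suffice. If $\beta<0$, then $S\lambda^{C\log\log r}$ slots suffice. These bounds hold for the blind algorithm with the non-coherent $(\beta,\Pi)$, and for the variant of Sec. III with the coherent $(\beta,\Pi)$.

*Proof.* See Appendix A. ∎

**Theorem 4 (converse).** Under Assumptions 1 and 2, let $\beta>0$ and fix any node $o$. Suppose that, for all functions satisfying Assumption 3, an algorithm gives $o$ an output within $1/4$ of $\mathbf w^*$ with probability at least $3/4$. Then its number of slots satisfies

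$$T\ge\frac{\Phi}{(\Gamma\log r)^C}\quad\text{if }\beta<1,\qquad T\ge\frac{\Phi}{(\Gamma\log r)^C\,e^{C\sqrt{\log r}}}\quad\text{if }\beta\ge1 .$$

This holds for non-coherent and for coherent algorithms, each with its own $(\beta,\Pi)$.

*Proof.* See Appendix B. ∎

**Theorem 5 (optimal latency).** Fix $D$, $\alpha\ge D$, $d$, $\kappa$ and $\epsilon,\delta\in(0,1/4]$. Along any sequence of networks satisfying Assumptions 1 and 2 with $r\to\infty$, $\Gamma=r^{o(1)}$ and $P\ge1$,

$$T^*=\Phi\cdot r^{o(1)}.$$

In particular, if $P=r^{\nu}$ with $\nu\ge0$ fixed, then $\log T^*/\log r$ tends to

$$\frac{(2\alpha-3D-2\nu)^+}{\max\{1,\,2\alpha-3D\}}\quad\text{without CSI},\qquad\frac{(\alpha-2D-\nu)^+}{\max\{1,\,\alpha-2D\}}\quad\text{with full CSI}.$$

The first limit is attained by a blind algorithm.

*Proof.* Here $S$ is constant and $\lambda=r^{o(1)}$, so all factors other than $\Phi$ in Theorems 3 and 4 are $r^{o(1)}$. If $\beta\le0$, then $\Phi=1$, and at least one slot is needed. ∎

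### C. Consequences

*The value of knowledge.* Positions, average gains, identifiers, shared randomness and full-duplex operation do not change the exponent. Instantaneous CSI does. At constant SNR, it lowers the exponent exactly when $3D/2<\alpha<2D+1$. For $0<\beta<1$, $P=1$ and polylogarithmic $\Gamma$, the two bounds agree up to a polylogarithmic factor.

*The power needed for fast consensus.* Without CSI, the latency is $r^{o(1)}$ if and only if $P\ge r^{\alpha-3D/2-o(1)}$. By comparison, lifting the received energy above the noise across the network takes $P$ of order $r^{\alpha-D}$. Joint detection saves a factor $r^{D/2}$ in power, and CSI saves a further $r^{D/2}$.

*Comparison with NCOTA-DGD.* Take $D=2$, $2<\alpha<4$, $P=1$, constant $\Gamma$ and reciprocal gains. The path-loss Laplacian of [1] has largest eigenvalue $\rho_N=\Theta(1)$ and algebraic connectivity $\rho_2=\Theta(r^{2-\alpha})$. The lower bound on $\rho_2$ is $N\min_{i\ne j}\Lambda_{ij}$, and the upper bound follows by using a centered coordinate as test vector.

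Even without noise, the consensus recursion therefore relaxes on the time scale $r^{\alpha-2}$. Chebyshev acceleration [5] reduces this to $r^{(\alpha-2)/2}$. At $\alpha=3$, these times are $r$ and $\sqrt r$, while Team-NCOTA takes $r^{o(1)}$. For $10/3<\alpha<4$, the accelerated count falls below the converse. In that range, accelerated gossip with these weights cannot be emulated without CSI at $r^{o(1)}$ slots per step.

## V. Conclusions

For regular networks with $\alpha\ge D$, peak power and independent Rayleigh fading, we found the optimal latency exponent of decentralized optimization, with and without CSI. At constant SNR and without CSI, the long links give a polynomial gain over multi-hop relaying exactly when $\alpha<(3D+1)/2$. They remove the polynomial dependence on distance when $\alpha\le3D/2$.

Unlike NCOTA-DGD, the algorithm does coordinate its transmissions, although it builds that coordination over the air from energy measurements. We do not claim an optimal dependence on $d$, $\kappa$ or $\epsilon$. Average power constraints, unknown fading with long coherence times, and the range $\alpha<D$ are not covered.

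## Appendix A: Proof of Theorem 3

### A.I. Proof of Lemma 1

For distinct $c,c'\in\mathcal L_j$, put $\rho_{cc'}=\max\{|u_c-u_{c'}|,2^j\}$. By (I1) and the bound on the team radius,

$$\rho_{cc'}/2\le1+|u_i-u_{i'}|\le2\rho_{cc'}\qquad(i\in V_c,\ i'\in V_{c'}).$$

An active team transmits total energy $m$ per slot. Hence $V_{c'}$ adds to $\mathbb E|y_{it}|^2$, for $i\in V_c$, an amount between

$$\theta\,(R/\rho_{cc'})^\alpha\qquad\text{and}\qquad a_{c'}:=\Gamma_1^2\,\theta\,(R/\rho_{cc'})^\alpha .\tag{5}$$

Summing over dyadic shells with (2), and using $\alpha\ge D$, gives $\sum_{c'}(2^j/\rho_{cc'})^\alpha\le C\Gamma\log r$. Since $R\le B2^j$,

$$\sum_{c'\ne c}a_{c'}\le W\theta .\tag{6}$$

Fix a non-caller $c$ and condition on the active set. Its team observes at least $m\tau$ independent exponential variables $|y_{it}|^2$, each with mean at most $1+W\theta$. By (F2) and the choice of $\tau$, their average is within $\theta/8$ of its mean, except with probability $2^{1-b}$. Rounding adds an error of at most $\theta/16$.

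Each sample is at most $b(1+W\theta)$, except with probability $e^{-b}$. Since $1/\theta\le(r\Gamma b)^C$, the rounded integers then fit in a word.

Suppose a caller lies within $R$ of $c$. It is active in some trial, except with probability $e^{-b}$. In that trial, (5) shows that the team average is at least $13\theta/16$, so $c$ fires.

Suppose no caller lies within $GR$. Then every caller has $a_{c'}\le\Gamma_1^2\theta/G=\theta/(4b)$. By (6), the sum of $a_{c'}$ over the active callers has mean at most $\theta/24$. By (F3), it is below $\theta/4$, except with probability $2^{-b}$. The team average is then at most $7\theta/16$, so $c$ does not fire.

A union bound gives the failure probability. The bound on $\tau$ follows from $1/m\le\Gamma$ and

$$\frac1{m\theta^2}=\frac{\Gamma_1^2R^{2\alpha}}{P^2m^3}\le\mathrm{poly}\cdot\frac{2^{2\alpha j-3Dl}}{P^2}.\qquad∎$$

### A.II. Proof of Lemma 2

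Use node indices as identifiers. We implement an *exact* Beep, whose output is 1 if and only if a caller lies within $R$. By induction on the level, the leaders, parents and teams are then functions of the positions, so all nodes can compute them.

Use one trial in which all callers are active. Let $c$ be a non-caller. For each of the at most $\Delta$ other leaders $c'$ within $R$ of $c$, each member $i\in V_c$ forms

$$\mathrm{Re}\big(\tilde h_{it}^*\,y_{it}\big),\qquad\tilde h_{it}=\sqrt{m/|V_{c'}|}\sum_{i'\in V_{c'}}h_{ii't}.$$

These variables are independent over $(i,t)$. By (5), their mean is at least $\theta$ if $c'$ calls, and it is zero otherwise. By (6), each is formed from two Gaussian factors with variances at most $W\theta$ and $1+W\theta$. Its sub-exponential norm is thus at most $C\sqrt{W\theta(1+W\theta)}$.

Take $\tau=\lceil CbW(W+1/\theta)/m\rceil$. Round and average as before, and compare with $\theta/2$. By (F2), each test is correct except with probability $2^{1-b}$. Sub-exponential tails again ensure that the integers fit in a word. Finally, $1/(m\theta)\le\mathrm{poly}\cdot2^{\alpha j-2Dl}/P$. ∎

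### A.III. Choice of levels

Let $t_j$ be the longest duration of $\mathsf{Talk}_j$, and let $\bar t_j=\max_{j'\le j}t_{j'}$. Lemmas 1 and 2 give, in both cases and for some $Z=\mathrm{poly}$ with $Z\ge2$,

$$t_j\le Z\big(\bar t_l+1+2^{\beta j+3D(j-l)}/\Pi\big).\tag{7}$$

At a solo level the term $\bar t_l$ is absent. The set-up and the $S$ sums take at most $\mathrm{poly}\cdot SH\bar t_J$ slots.

Choose $J=\lfloor\log_2r\rfloor$ if $\beta\le1$, and $J=\lfloor\log_2\min\{r,\Pi^{1/\beta}\}\rfloor$ if $\beta>1$. Put $\phi=\max\{1,2^{\beta J}/\Pi\}$. Then $H\phi\le4\Phi$, and $2^{\beta j}/\Pi\le\phi$ for all $j\le J$.

*General case.* Fix an integer $a$ with $2^a\ge4B$. Make the levels $j<a$ solo, and take $l=j-a$ for the others. Iterating (7) gives

$$\bar t_J\le(2Z)^{J/a+2}\,2^{3Da}\phi .$$

The choice $a=\lceil\log_2(4B)+\sqrt{\log r\log\lambda}\,\rceil$ yields (4).

*The case $P=1$, $\beta>0$.* If $\beta>1$, then $J=0$ and $t_0=\mathrm{poly}$. If $\beta\le1$, use the same schedule with the least $a$ such that $2^a\ge4B$ and $2^{a\beta}\ge2Z$. Then $2^a=\mathrm{poly}$, and induction in (7) gives $t_j\le4Z\,2^{3Da}\,2^{\beta j}$.

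*The case $\beta<0$.* Put $\sigma=|\beta|/(3D)\le1/3$. Take $l=j-\lfloor\sigma j\rfloor$ whenever $2^{\lfloor\sigma j\rfloor}\ge4B$, and make the other levels solo. Solo levels have $2^j=\mathrm{poly}$, so $t_j=\mathrm{poly}$ there. At the other levels, $t_j\le Z(\bar t_l+2)$ and $l\le(1-\sigma/2)j$. The recursion has depth $O(\log\log r)$, so $\bar t_J\le\lambda^{C\log\log r}$. If the general schedule is shorter, use it instead.

*Failure probability.* Every schedule used has at most $S(r\Gamma b)^C$ slots, with $C$ independent of $C_0$. Identifiers collide with probability at most $N^22^{-b}$. Apply Lemma 1 or 2 to the first failing call and take a union bound. For $C_0$ large enough, the total is at most $\delta$. Sec. II-E completes the proof. ∎

## Appendix B: Proof of Theorem 4

We treat non-coherent algorithms first. Let $A\ge20$ be a multiple of 5, to be chosen later. With $C_1$ and then $C_2$ large, put

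$$g=\min\{A^\beta,A/20\},\quad K=\lceil\log_2r\rceil,\quad\Xi=C_1A^{D+1},\quad p=\frac1{8\Xi^3K},$$

$$\ell^\beta=C_2\,\Pi\,\Gamma^5K^2p^{-2}\log(\Gamma r).$$

For $0\le k<K$, let $\ell_k=2^k\ell$ and $\tau_k=\lceil2^{k\beta}\rceil$. We consider algorithms with $T\le r$ slots.

### B.I. Splitting the channel by distance

In place of $y_{it}$, give node $i$ the noiseless *near sample* $\sum_{j\ne i:\,|u_i-u_j|\le\ell}h_{ijt}x_{jt}$ and the $K$ *far samples*

$$y^{(k)}_{it}=\sqrt K\sum_{j:\ \ell_k<|u_i-u_j|\le2\ell_k}h_{ijt}x_{jt}+n^{(k)}_{it},$$

with independent noises $n_{it}^{(k)}\sim\mathcal{CN}(0,1)$. The node can recover a signal with the law of $y_{it}$ by adding $K^{-1/2}\sum_ky_{it}^{(k)}$ to the near sample. It therefore suffices to prove the bound for this channel.

Condition on the algorithm's randomness and on the fading in the near samples. For given functions $f_i$, every input is then determined by the far samples of earlier slots. Order the far samples by slot, and in a fixed way within each slot. Given its predecessors, $y^{(k)}_{it}$ has law $\mathcal{CN}(0,1+s)$, where

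$$s=K\sum_{j:\ \ell_k<|u_i-u_j|\le2\ell_k}\Lambda_{ij}|x_{jt}|^2\le s_k:=2^DK\Gamma^2P\,\ell_k^{D-\alpha}.$$

For each $k$, tile $\mathbb R^D$ by cubes of side $\ell_k$, and the integers by windows of $\tau_k$ slots. A *box* of scale $k$ is a cube together with a window. It holds the samples $y_{it}^{(k)}$ with $u_i$ in the cube and $t$ in the window. Its *halo* is the closed $2\ell_k$-neighborhood of the cube. The halo has diameter $5\ell_k$ and contains every transmitter that enters these samples.

At most $NKr$ boxes hold samples. In each of them, the sum of $s^2$ is at most

$$\Gamma\ell_k^D\tau_ks_k^2\le CK^2\Gamma^5\Pi\,\ell^{-\beta}\le V:=\frac{p^2}{8\log(100NKr)}.\tag{8}$$

The exponent $\beta=2\alpha-3D$ enters here: it makes the bound independent of $k$. Note that (8) also gives $s_k\le p/2$.

### B.II. Bounding the likelihood ratios from below

The likelihood ratio of a far sample $y$ with respect to $\mathcal{CN}(0,1)$ is

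$$\xi=\frac1{1+s}\exp\Big(\frac{s|y|^2}{1+s}\Big)\ge e^{-s}.$$

Let $M$ be the running product of these ratios within a box, starting from 1. Define the *stopped channel* as follows: once $\log M<-p/2$ in a box, all later samples of that box are generated with $s=0$. Since each factor is at least $e^{-p/2}$, the stopped channel always satisfies

$$M\ge e^{-p}>1-p .\tag{9}$$

**Lemma 6.** For any algorithm and any functions $f_i$, the laws of the samples under the original and stopped channels differ by at most $1/100$ in total variation.

*Proof.* Couple the two channels so that they agree until some box is stopped. Under the original channel, $X=|y|^2/(1+s)$ is standard exponential given the past, and

$$\log\xi=sX-\log(1+s)\ge s(X-1).$$

For $\gamma>0$,

$$\mathbb E\big[e^{-\gamma s(X-1)}\,\big|\,\text{past}\big]=\frac{e^{\gamma s}}{1+\gamma s}\le e^{\gamma^2s^2/2}.$$

So $\exp(-\gamma\sum s(X-1)-\gamma^2\sum s^2/2)$, with the sums running over one box, is a nonnegative supermartingale. Take $\gamma=p/(2V)$. By (8) and the maximal inequality, the box is stopped with probability at most $e^{-p^2/(8V)}=1/(100NKr)$. Sum over the boxes. ∎

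### B.III. Independent erasures

**Lemma 7.** The stopped channel can be realized as follows. Each box is *open* with probability $p$ and *closed* otherwise, independently. A closed box outputs independent $\mathcal{CN}(0,1)$ samples. An open box generates each sample from its own earlier samples, fresh randomness, and the inputs of the nodes in its halo up to the current slot.

*Proof.* In an open box, generate the next sample with density

$$\frac{M\xi-(1-p)}{M-(1-p)}$$

with respect to $\mathcal{CN}(0,1)$. Here $M$ is the running product before the sample, and $\xi$ is the ratio of the stopped channel. This density is nonnegative by (9). It integrates to one because $\xi$ does.

Fix the values of all far samples. They determine all inputs, and hence the final product $M_Q$ of each box $Q$, regardless of which boxes are open. The densities within an open box telescope to $(M_Q-(1-p))/p$, while a closed box contributes 1. Averaging over the independent states gives the joint density

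$$\prod_Q\Big[(1-p)+p\cdot\frac{M_Q-(1-p)}p\Big]=\prod_QM_Q .$$

This is the joint density under the stopped channel. ∎

The states of the boxes do not depend on the algorithm or on the functions. This is what allows feedback to be handled.

A *path* is a sequence of points $v_0,\dots,v_m\in\mathbb R^D$ that runs backward in time from a slot $t$. Its $s$th step takes place in slot $t-s+1$, and the path *occupies* the interval $[t-m,t]$. Each step must satisfy one of two conditions:

- it has length at most $\ell$; or
- it is *carried* by an open box whose window contains its slot and whose halo contains both endpoints.

Run the algorithm on two instances of (P), using the same box states and the same randomness in Lemma 7. Call a node a *source* if its function differs between the instances. The *view* of a node at time $t$ consists of its function and its samples up to slot $t$.

**Lemma 8.** If the view of node $i$ at time $t$ differs between the two runs, there is a path from $u_i$ to a source that occupies $[0,t]$.

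*Proof.* Use induction on $t$; the case $t=0$ is immediate. If the view of $i$ already differs at time $t-1$, take a step of length zero. Otherwise a sample in slot $t$ differs.

If it is the near sample, some node within $\ell$ has a different input in slot $t$, and hence a different view at time $t-1$. If it is a far sample, its box is open, and some node in the halo has had a different input by slot $t$. That node's view at time $t-1$ differs too. In both cases, step to that node and apply the induction hypothesis. ∎

### B.IV. A bound on the speed of paths

Put $R_n=A^n\ell$ and $T_n=g^n/2$. For $v\in\mathbb R^D$ and real $t$, let $E_n(v,t)$ be the event that some path occupies a subinterval of $[t,t+T_n]$, starts in $\mathcal B(v,R_n)$, and ends at distance at least $R_n$ from its start. This event is increasing in the set of open boxes and depends on finitely many of them.

**Lemma 9.** For all $n\ge0$, $\ q_n:=\sup_{v,t}\mathbb P(E_n(v,t))\le1/(4\Xi^2)$.

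*Proof.* Since $T_0<1$, a path in $E_0$ has no steps, so $q_0=0$.

Write $R=R_n$, and suppose that $E_{n+1}(v,t)$ occurs. Stop the path when it first reaches distance $AR$ from $v_0$. All its steps then start in $\mathcal B(v,2AR)$.

Call a box *large* if $5\ell_k>R$. Its window then has length $\tau_k\ge(A^n/5)^\beta\ge5^{-\beta}g^n$. At each scale, at most $\Xi$ large boxes have a halo meeting $\mathcal B(v,2AR)$ and a window meeting $[t,t+T_{n+1}]$, if $C_1$ is large enough. The probability that any of them is open is at most $\Xi Kp$.

Suppose none is open, so that every step has length at most $R$. Put $z_s=|v_s-v_0|$. For each $a=0,\dots,A/5-1$, define a segment of the path. It ends at the first index with $z_s\ge(5a+2)R$, and begins at the last earlier index with $z_s\le(5a+1)R$. Its endpoints are at least $R$ apart, and all its points satisfy

$$5aR<z_s<(5a+3)R .$$

Different segments are therefore more than $2R$ apart. They share no step, and no box that is not large carries steps of two of them.

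Their total duration is at most $T_{n+1}\le AT_n/20$. Hence the two shortest segments each last at most

$$\frac{T_{n+1}}{A/5-1}\le\frac{T_n}2 .$$

Each of these two certifies an event $E_n(v',t')$, with $v'\in(v+R\mathbb Z^D)\cap\mathcal B(v,3AR)$ and $t'\in t+\frac{T_n}2\{0,\dots,2A\}$. There are at most $\Xi$ such pairs $(v',t')$, and the two certificates use disjoint sets of open boxes. By (F4),

$$q_{n+1}\le\Xi^2q_n^2+\Xi Kp\le\frac1{16\Xi^2}+\frac1{8\Xi^2}\le\frac1{4\Xi^2}.\qquad∎$$

### B.V. Conclusion for non-coherent algorithms

Put $\bar R=r/(2\Gamma^2)$, and note that $\ell\le\Pi^{1/\beta}(A\Gamma\log r)^C$. Choose $A$ as follows.

- If $\beta<1$, take a constant $A$ with $A^{1-\beta}\ge20$, so that $g=A^\beta$.
- If $\beta\ge1$, take $A=20\lceil e^{\sqrt{\log r}}\rceil$, so that $g=A/20$.

At least one slot is always needed, because the other nodes' functions can move $\mathbf w^*$ by a distance of at least 1. If $\bar R<\ell$, or if $\Phi=1$, the claimed bound is at most 1 for $C$ large, and we are done. So assume $\bar R\ge\ell$ and $\Phi>1$.

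The ball $\mathcal B(u_o,\bar R)$ holds at most $\Gamma\bar R^D\le N/2$ nodes. Give these nodes $f_i=\frac\mu2\|\mathbf w\|^2$. Give all other nodes $f_i=\frac\mu2\|\mathbf w-\mathbf e_1\|^2$ in the first instance and $f_i=\frac\mu2\|\mathbf w+\mathbf e_1\|^2$ in the second, where $\mathbf e_1$ is a unit vector.

Both instances satisfy Assumption 3, and their minimizers are at least 1 apart. By hypothesis, the two laws of the output of $o$ differ by at least $1/2$ in total variation.

Let $n=\lfloor\log_A(\bar R/\ell)\rfloor$, and suppose $T\le T_n$. In particular, $T\le r$. Every source is farther than $R_n$ from $o$. By Lemmas 8 and 9, the views of $o$ in the two stopped runs differ with probability at most $q_n\le1/100$. Applying Lemma 6 to each instance bounds the total variation by $3/100$, a contradiction. Hence $T>g^n/2$.

If $\beta<1$, then

$$g^n\ge\Big(\frac{\bar R}{A\ell}\Big)^\beta\ge\frac{r^\beta}{\Pi\,(\Gamma\log r)^C}.$$

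If $\beta\ge1$, then $n\le\sqrt{\log r}$, and

$$g^n\ge20^{-n}\frac{\bar R}{A\ell}\ge\frac{r}{\Pi^{1/\beta}(\Gamma\log r)^C\,e^{C\sqrt{\log r}}}.$$

By (3), these are the claimed bounds.

### B.VI. Coherent algorithms

Now let $(\beta,\Pi)=(\alpha-2D,P)$, and condition on all fading coefficients. Given the past, a far sample has law $\mathcal{CN}(\zeta,1)$.

For one cube of scale $k$ and one slot, the vector of means $\zeta$ is a matrix applied to the inputs in the halo. This matrix has at most $n_k=\Gamma(3\ell_k)^D$ rows and columns. Its entries are independent centered Gaussians of variance at most $K\Gamma P\ell_k^{-\alpha}$. By (F5), with probability at least $99/100$, all these matrices, of which there are at most $NKr$, have squared norm at most

$$CK\Gamma P\,\ell_k^{-\alpha}\,n_k\log(\Gamma r).$$

The input vector has squared norm at most $n_k$. On this event, for every choice of inputs, each box satisfies

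$$\sum|\zeta|^2\le CK\Gamma^3P\log(\Gamma r)\,\tau_k\ell_k^{2D-\alpha}\le CK^2\Gamma^5\Pi\,\ell^{-\beta}\le V .$$

This replaces (8).

Give the receiver still more information. Replace each sample by the path $(\zeta\sigma+\mathsf W_\sigma)_{0\le\sigma\le1}$, where $\mathsf W$ is a complex Brownian motion with $\mathbb E|\mathsf W_1|^2=1$. Its endpoint has the law of the sample.

Concatenate these paths within a box. Their log-likelihood ratio with respect to driftless motion is

$$\log M=2\int\mathrm{Re}(\zeta^*\,d\mathsf W)+\int|\zeta|^2\,d\sigma .$$

The first term is a continuous martingale with quadratic variation at most $2V$, and the second is nonnegative. Define the stopped channel by setting the drift to zero once $\log M$ reaches $-p$. This happens in a given box with probability at most $e^{-p^2/(4V)}$, so Lemma 6 holds. By continuity, (9) holds too.

The proof of Lemma 7 uses only (9) and the fact that each $\xi$ is a probability density. It therefore applies with Wiener measure as the reference law. The rest of the argument is unchanged, except that the bound $3/100$ becomes $4/100$. ∎

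## Appendix C: Standard facts

**(F1) Superimposed codes [19].** For $n,\Delta\ge2$, there are $n$ subsets of a set of size $O(\Delta^2\log n)$ such that none is contained in the union of $\Delta$ others. A random choice with density $1/(\Delta+1)$ gives such a family.

**(F2) Bernstein's inequality [22, Sec. 2.8].** Take $n$ independent variables with sub-exponential norms at most $\sigma$, and let $0<x\le\sigma$. Their average deviates from its mean by more than $x$ with probability at most $2e^{-cnx^2/\sigma^2}$.

**(F3) Chernoff's bound.** If $X$ is a sum of independent variables in $[0,1]$ and $x\ge6\,\mathbb EX$, then $\mathbb P(X\ge x)\le2^{-x}$.

**(F4) The van den Berg–Kesten inequality [23].** Let $E,E'$ be increasing events of finitely many independent Bernoulli variables. The probability that they are certified by disjoint sets of variables is at most $\mathbb P(E)\,\mathbb P(E')$.

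**(F5) Norm of a Gaussian matrix [22, Thm. 4.4.5].** Consider a matrix with at most $n$ rows and columns, whose entries are independent centered complex Gaussians of variance at most $\sigma^2$. Its norm exceeds $C\sigma(\sqrt n+x)$ with probability at most $4e^{-x^2}$.
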